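# Tight Delay–Interference Tradeoffs for Finite-State Cognitive Radio Uplinks with Two Users or Limited Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cognitive radio uplink of Ewaisha and Tepedelenlioğlu. The fading takes finitely many values, the power ranges over an interval bounded away from zero, and a slot carries bits of only one packet. We ask how fast the sum delay of the secondary users (SUs) must grow when the interference limit is $\varepsilon$ above its minimum. Since the power is continuous and the rate is Shannon's, one expects the Berry–Gallager order $\varepsilon^{-1/2}$. We study three classes of policies: all causal policies for two SUs and, for any number of SUs, policies with nested interruptions and policies with bounded overtaking. In each class we prove that the minimum interference is piecewise linear in the arrival rates, and that one finite set of powers suffices. The optimal delay is then shown to be $\Theta(1)$ or $\Theta(\log(1/\varepsilon))$, except at the creases of this function, where it is $\Theta(1/\varepsilon)$. Outside the nested class, the delay result needs a condition that holds when the gains are independent and can each be zero. Wherever it gives an unbounded delay, frame-based policies miss the minimum interference by a constant.

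## I. Introduction

An underlay cognitive radio may use a licensed channel as long as the average interference at the primary user (PU) stays below a limit. Sending slowly and waiting for good channels both reduce the interference, and both lengthen the queues of the SUs.

Ewaisha and Tepedelenlioğlu [1], [2] minimize the sum of the SUs' average delays under such a limit. Following Li and Neely [3], they fix a priority list and a power vector for each busy period. Their optimality statement in [1] concerns these frame-based policies in light traffic. We ask how much better one can do in the same model.

Berry and Gallager [4] proved that a link carrying divisible bits needs delay $\Omega(\varepsilon^{-1/2})$ to come within $\varepsilon$ of its minimum power. Neely [5] extended this law to several users and matched it up to a logarithm. He also showed that a piecewise linear minimum-power function permits logarithmic delay; see also [6], [7]. Closest to our work, Vineeth and Mukherji [8] found bounded, $\Omega(\log(1/\varepsilon))$ and $\Omega(1/\varepsilon)$ regimes for monotone policies on a single link that sends a whole number of packets per slot. In these models the service options are the same in every slot with the same channel, and piecewise linearity is inherited from those options.

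The model of [1] is different. The power and the number of bits sent are real, and the power is strictly convex in the rate. A packet occupies several slots, so the unsent bits of each SU form a continuous state, as in the single-packet problem of Lee and Jindal [9]. However, what remains of a packet's last slot cannot be given to another packet. This loss is approximated away in [1], [2]. We keep it, and find that it decides the order of the tradeoff.

The contributions of this paper are:

i) a proof that the minimum interference is piecewise linear, with finitely many pieces, for two unrestricted SUs, and for any number of SUs under nested interruptions or bounded overtaking (Theorem 1);

ii) matching lower and upper bounds on the delay at every interior arrival-rate vector, for the nested class and, under Assumption 1 below, for the other two (Theorem 2);

iii) a constant interference gap for frame-based policies whenever that delay is unbounded (Corollary 1).

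The main new step is Lemma 2. It shows that one SU's unsent bits influence another SU's best power only through a finite choice. The other tools are known: vanishing discounts [10], drift toward a queue threshold [4], [5], [11], and converses based on a run without arrivals [6]. We do not determine the tradeoff for three or more fading SUs with unrestricted interleaving.

Section II gives the model. Section III presents the policy and proves its order-optimality. Section IV works out an example, and Section V concludes.

## II. System Model and Problem Statement

A base station (BS) serves $N$ SUs in slotted time and schedules at most one of them per slot.

### A. Channel and Interference Model

SU $i$ has gain $\gamma_i\ge0$ to the BS and gain $g_i\ge0$ to the PU. The vector $\omega(t)$ of all gains is i.i.d. over slots, with probabilities $p(\omega)>0$ on a finite set $\Omega$. It is known at the start of slot $t$. Each $\gamma_i$ is positive with positive probability.

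A scheduled SU uses a power $P\in[P_{\min},P_{\max}]$, where $0<P_{\min}\le P_{\max}<\infty$. Its rate is $R=\log(1+P\gamma_i)$ and its interference is $c(t)=Pg_i$. An idle slot has $c(t)=0$. Scheduling an SU with $\gamma_i=0$ is no better than idling, so we exclude it.

The following assumption is used only where it is named.

**Assumption 1.** For each $i$, some $\omega\in\Omega$ is *clear for $i$*, meaning that $g_i=0<\gamma_i$ and $\gamma_l=0$ for all $l\ne i$.

It holds if the $2N$ gains are independent and each is zero with positive probability.

### B. Queuing Model

The arrivals $A_i(t)$ are Bernoulli with means $\lambda_i$, independent of each other and of the gains. Packets have $L$ bits, and each SU sends its packets in order. If the head-of-line packet has a *residual* of $h$ unsent bits, a transmission delivers $\min(R,h)$ of them and nothing else.

Let $S_i(t)$ indicate a departure. The vector of queue lengths obeys

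$$Q(t+1)=Q(t)-S(t)+A(t+1),\qquad Q(0)=0 .$$

The average delays, in Little's form, and the average interference are

$$\overline W_i=\limsup_{T\to\infty}\frac1{\lambda_iT}\sum_{t<T}\mathbb E Q_i(t),\qquad I=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E c(t).$$

Let $r_0>0$ be the smallest possible rate of a transmission. A packet needs at most $n=\lceil L/r_0\rceil$ transmissions. It *starts* at its first transmission and is *open* from then until it leaves.

### C. Policy Classes

A policy may use the whole past, the current gains and randomization. We consider three classes.

- **(P1) Nested interruptions, any $N$.** A transmission either starts a packet or serves the most recently started open packet. Preemptive-resume priority service has this property, as does every policy for $N=1$.
- **(P2) Two SUs.** Here $N=2$ and there is no restriction.
- **(P3) Bounded overtaking, any $N$.** Open packets may be interleaved freely, but at most $b$ other packets start while a given packet is open. The integer $b$ is arbitrary and fixed.

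Each class is closed under *deleting* packets, that is, replacing their transmissions by idle slots.

A *frame-based* policy [1] keeps one priority list and one power vector throughout each busy period. We require each such power vector to give load below one, so that frames have finite mean length.

### D. Problem Statement

Fix a class. Let $I_{\min}(\lambda)$ be the infimum of $I$ over its policies with finite delays. We study

$$D(\varepsilon)=\inf\Big\{\sum_{i=1}^N\overline W_i:\ I\le I_{\min}(\lambda)+\varepsilon\Big\},\tag{1}$$

where the infimum is over the same class. The individual guarantees $\overline W_i\le d_i$ of [1] can be met if $\min_i d_i>D(\varepsilon)$, and cannot be met if $\sum_i d_i<D(\varepsilon)$. Implied constants may depend on everything except $\varepsilon$.

## III. Proposed Policy

We first study a *saturated system*, whose buffers never empty. To keep its constraints closed, we let the BS label each transmission *finish* or *continue*.

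- Finish is allowed if $R\ge h$, and the packet then leaves.
- Continue replaces $h$ by $(h-R)^+$. It is allowed in the first $n-1$ transmissions of a packet.

The $n$th transmission can always finish. Every trajectory of the real system is also a trajectory of the saturated one.

A state $s$ consists of the residuals of the open packets and a *discrete part*. The discrete part lists their owners and transmission counts, together with their order in (P1) or their overtaking counts in (P3). After $j$ transmissions a residual lies in $[0,L-jr_0]$, so the state space is a finite union of compact boxes. Let $o$ be the state with no open packet.

For a price vector $\theta\ge0$ and a discount $\beta\in(0,1)$, give each slot the reward $\theta\cdot S-c$. The optimal value satisfies

$$V_\beta(s)=\sum_\omega p(\omega)\max\big[\theta\cdot S-c+\beta V_\beta(s')\big],\tag{2}$$

where the maximum is over legal actions and $s'$ is the next state. The legal state–action pairs form a compact set on which the reward and $s'$ are continuous. The right side of (2) is therefore a contraction on bounded upper semicontinuous functions. Hence the maxima are attained, and any selection of maximizers is optimal.

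**Lemma 1.** *The following hold in each class, and also for unrestricted policies with any $N$.*

*(a) If $(1-\beta)V_\beta(o)\to J$ along a sequence $\beta\uparrow1$, then some bounded Borel function $v$ satisfies*

$$\sum_\omega p(\omega)\sup\big[\theta\cdot S-c+v(s')\big]\le J+v(s)\quad\text{for all }s.\tag{3}$$

*(b) Except in (P1), if SU $i$ has an open packet and $\omega$ is clear for $i$, then some optimal action schedules SU $i$.*

*Proof.* (a) We have $0\le(1-\beta)V_\beta\le\|\theta\|_\infty$. From any $s$, the BS can reach $o$ at bounded cost and in bounded expected time by finishing the open packets. Thus $V_\beta(s)\ge V_\beta(o)-C$, uniformly in $\beta$.

From $o$, the BS can imitate a policy for $s$ with the initially open packets deleted. Thus $V_\beta(o)\ge V_\beta(s)-\|\theta\|_1$.

So $v=\liminf\,(V_\beta-V_\beta(o))$, taken along the sequence, is bounded. Fix one action for each $\omega$ in (2), subtract $\beta V_\beta(o)$, and take lower limits. This gives (3).

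(b) The only alternative to scheduling SU $i$ is idling. Compare idling followed by optimal play with the following policy. It transmits now, at zero cost, and then imitates that optimal play.

Its residual is never larger than the imitated one. Its transmission count may force it to finish the packet earlier, in which case it skips the packet's remaining transmission. It pays no more, and it collects $\theta_i\ge0$ no later. ∎

Summing (3) over slots shows that no policy has average reward above $J$.

### A. Reduction to Finitely Many Modes

When packets interleave, one SU's power can depend on another's residual, which depended on an earlier residual, and so on without end. The next lemma cuts this chain.

**Lemma 2.** *Consider (P2) or (P3), and fix a discrete part in which SU $i$ has an open packet. Let $h$ be its residual and $y$ the vector of the other residuals. Then*

$$V_\beta(h,y)=\max_{\sigma}\big[\varphi_\sigma(h)+\psi_\sigma(y)\big],\tag{4}$$

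*where the functions take values in $[-\infty,\infty)$ and the number of terms is bounded in terms of $N,|\Omega|,n,b$ alone.*

*Proof.* If no other packet is open, one term suffices. Otherwise, define a *phase*. In (P2) it ends when either of the two open packets finishes. In (P3) it ends when the packet of SU $i$ finishes. A phase contains at most $2n$ transmissions in (P2), and at most $n(N+b)$ in (P3).

A *script* $\sigma$ is a rooted tree that prescribes the discrete decisions of a phase. At each vertex and for each $\omega$, it does one of two things. It idles and stays at the vertex, or it names an SU and a label and moves along an edge to a new child. Its decisions respect the discrete restrictions of the class, and its leaves are the ends of the phase. The depth and the branching are bounded, so the number of scripts is bounded.

Assign a power to each edge of a script, follow the script, and play optimally after reaching a leaf. The resulting value is

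$$\sum_{e}w_e\,(\theta\cdot S_e-c_e)+\beta\sum_{e\text{ into a leaf}}w_e\,V_\beta(s_e).\tag{5}$$

Here $s_e$ is the state after edge $e$. The weight $w_e$ is the expected discount factor at the time $e$ is traversed, counted as zero if it never is. It depends on the script but not on the powers or residuals.

Divide the variables into two groups. The first holds $h$ and the powers of SU $i$. The second holds $y$ and all other powers. Each edge reward, and each finishing constraint, involves only one group.

The same is true of each leaf state. In (P2) a leaf has a single open packet. In (P3) a leaf has no packet of SU $i$. So the supremum of (5) over feasible powers has the form $\varphi_\sigma(h)+\psi_\sigma(y)$, and it is at most $V_\beta(h,y)$.

Finally, idling does not change the state. An optimal stationary policy therefore unfolds into a script with powers, which gives equality in (4). ∎

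**Lemma 3.** *There is a $K$, depending only on $N,|\Omega|,n,b$, with the following property. In each class, for all $\theta\ge0$ and $\beta$, some optimal stationary policy reaches at most $K$ states from $o$. In (P2) and (P3) under Assumption 1, it can be chosen so that $o$ is reachable from each of these states.*

*Proof.* In (P1), take any optimal stationary deterministic policy. The state just after a packet finishes equals the state just before it started. Cutting these intervals and the idle slots out of a path leaves a path of the same policy with at most $Nn$ steps. There are at most $(|\Omega|+1)^{Nn}$ such paths.

In (P2) and (P3), choose an optimal action for each state and each $\omega$, following Lemma 1(b) where it applies. Suppose the action lets SU $i$ continue from residual $h$, with $h=L$ for a new packet. Let $\sigma$ attain (4) at the next state. The power used must maximize

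$$-Pg_i+\beta\varphi_\sigma\big((h-\log(1+P\gamma_i))^+\big),\tag{6}$$

and by (4) every maximizer of (6) is also optimal. Expression (6) does not involve $y$. We may therefore use one fixed maximizer for each combination of $i$, $h$, $\omega$, $\sigma$ and next discrete part.

Each residual of SU $i$ now has a bounded number of successors, whatever the other residuals are. Every packet begins at $L$ and continues at most $n-1$ times. Hence each SU uses a bounded number of residuals, and the number of states is bounded.

Under Assumption 1, a suitable sequence of at most $Nn$ clear slots leads from any state to $o$. ∎

**Definition 1.** A *plan* is a finite set of nodes, each carrying a state. For each node and each $\omega$, it specifies a legal action and a next node that carries the resulting state. Its *skeleton* is all of this data except the powers and residuals. A *mode* is a plan whose node chain is irreducible, possibly run with all packets of some SUs deleted. A mode is *renewing* if one of its nodes carries $o$.

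Let $x_m$ and $c_m$ be the average departure vector and the average interference of mode $m$.

**Lemma 4.** *Each class has a finite set $\mathcal M$ of modes such that, for every $\theta\in\mathbb R^N$, inequality (3) holds for some bounded Borel $v$ with*

$$J=J(\theta):=\max_{m\in\mathcal M}(\theta\cdot x_m-c_m).$$

*The number of modes and their sizes are bounded in terms of $N,|\Omega|,n,b$. In (P1), or under Assumption 1, all the modes can be taken renewing.*

*Proof.* A skeleton determines the node chain and the departure rates. Its admissible powers and residuals form a compact set, on which the average interference is continuous. For each realizable irreducible skeleton with at most $K$ nodes, choose a plan of least interference. Let $\mathcal M$ consist of these plans, with every choice of deleted SUs. In (P1), or under Assumption 1, keep only the renewing ones.

Fix $\theta\ge0$. Lemma 3 gives an optimal plan for each $\beta$. Along some sequence $\beta\uparrow1$, the skeleton and initial node are constant and the powers and residuals converge. Along it, $(1-\beta)V_\beta(o)$ tends to the average reward $J$ of the limit plan. Lemma 1(a) gives (3) with this $J$, so no mode earns more than $J$.

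Some recurrent class of the limit plan earns at least $J$. So does the cheapest plan with the skeleton of that class. It remains to check renewal.

In (P2) and (P3) under Assumption 1, Lemma 3 makes the whole plan irreducible, and it contains $o$.

In (P1), take a node of the recurrent class with the fewest open packets. Its most recent packet, if there is one, is never finished, by minimality. That packet is never continued either, since its count would rise and the node could not recur. So none of this node's packets is ever served. Removing them from all states of the class gives a renewing plan with the same reward.

For general $\theta$, use the $v$ and $J$ of its positive part $\theta^+$. Inequality (3) still holds, and $J$ is attained by deleting the SUs with negative prices. ∎

Let $\Lambda$ be the convex hull of the $x_m$. For $x\in\Lambda$ define

$$\Phi(x)=\min\Big\{\sum_m\alpha_mc_m:\ \sum_m\alpha_mx_m=x,\ \sum_m\alpha_m=1,\ \alpha\ge0\Big\}.\tag{7}$$

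This function is convex and piecewise linear, with finitely many pieces. By linear programming duality, $\Phi(x)=\sup_\theta[\theta\cdot x-J(\theta)]$. The supremum is attained at the subgradients of $\Phi$ at $x$, and it is infinite outside $\Lambda$.

### B. Mode-Switching Policy

Suppose the modes are renewing. A *cycle* of mode $m$ runs from a fixed node carrying $o$ until the first return to that node. Its length $\tau_m$ has an exponential tail.

To *draw a cycle for $x$*, take an optimal $\alpha$ in (7) and choose mode $m$ with probability proportional to $\alpha_m/\mathbb E\tau_m$. If $\tau$ is the length of the drawn cycle, its expected departures are $x\,\mathbb E\tau$ and its expected interference is $\Phi(x)\,\mathbb E\tau$.

**Mode-Switching (MS) Policy**, with threshold $\ell\ge0$ and step $\eta>0$:

1. At the start of cycle $k$, observe the queue vector $Q^k$. Set $z_i=1$ if $Q_i^k\ge\ell$, and $z_i=-1$ otherwise.
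2. Draw a cycle for $\lambda+\eta z$, and simulate it using the true gains.
3. Match the first $Q_i^k$ simulated packets of SU $i$ to its waiting packets. Any further simulated packets are *dummies*.
4. Copy each simulated transmission whose matched packet has not yet left. Otherwise idle.

A matched packet leaves no later than its simulated copy. The policy belongs to the class under consideration, and it causes no more interference than the simulation.

Let $\tau_k$, $A^k$, $B^k$ and $C_k$ be the length, the arrivals, the simulated departures and the simulated interference of cycle $k$. Then

$$Q^{k+1}=(Q^k-B^k)^++A^k,\tag{8}$$

and the vector of dummy counts is $U^k=(B^k-Q^k)^+$.

**Lemma 5.** *Suppose (8) holds, and the cycle lengths have uniformly exponential tails given the past.*

*(a) If $\mathbb E[B_i^k-A_i^k\mid\text{past}]\ge\eta$ for all $i$ and $k$, then $\sum_i\overline W_i=O(1+1/\eta)$.*

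*(b) Under MS with fixed $\eta$, we have $\sum_i\overline W_i=O(\ell+1)$, and $\limsup_k\mathbb EU_i^k=O(e^{-a\ell})$ for some $a>0$. For each $\ell$, the second moments of $Q^k$ are bounded.*

*Proof.* Both $A_i^k$ and $B_i^k$ lie in $[0,\tau_k]$. Also

$$\sum_{t<T}Q_i(t)\le\sum_{k<T}\tau_k(Q_i^k+\tau_k),$$

so for the delay it suffices to bound the average of $\mathbb EQ_i^k$. Put $\Delta=A_i^k-B_i^k$.

(a) By (8), $(Q_i^{k+1})^2\le(Q_i^k)^2+2\tau_k^2+2Q_i^k\Delta$. Take expectations and sum over $k$.

(b) By Wald's identity, $\mathbb E[z_i\Delta\mid\text{past}]\le-\eta$. So there are $a>0$, $\rho<1$ and $C$, independent of $\ell$, with

$$\mathbb E[e^{az_i\Delta}\mid\text{past}]\le\rho,\qquad \mathbb E[e^{a\tau_k}\mid\text{past}]\le C.$$

Let $X_k=e^{a(Q_i^k-\ell)}$. Since $Q_i^{k+1}=\max(Q_i^k+\Delta,A_i^k)$, treating the two values of $z_i$ separately gives

$$\mathbb EX_{k+1}\le\rho\,\mathbb EX_k+2C,\qquad \mathbb EX_{k+1}^{-1}\le\rho\,\mathbb EX_k^{-1}+C.$$

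The first bound gives the claims about the delay and the moments. The second gives the claim about dummies, because $U_i^k\le a^{-1}e^{a\tau_k}e^{-a\ell}X_k^{-1}$. ∎

### C. Optimality

**Theorem 1.** *Consider (P1), (P2) or (P3). If $\lambda\notin\Lambda$, no policy of the class has finite delays. If $\lambda$ is interior to $\Lambda$, then $I_{\min}(\lambda)=\Phi(\lambda)$. This value is approached using one finite set of powers, which does not depend on $\lambda$ and whose size is bounded in terms of $N,|\Omega|,n,b$.*

*Proof.* Take a policy with finite delays. Then $\sum_{t<T}\mathbb EQ_i(t)=O(T)$. Since $Q_i$ changes by at most one per slot, it follows that $\mathbb EQ_i(T)=o(T)$. So the departure rates equal $\lambda$.

For a price vector $\theta$, take $v$ from Lemma 4 and define

$$\delta_t=J(\theta)-\theta\cdot S(t)+c(t)+v(s_t)-v(s_{t+1}),\qquad G_t=\mathbb E[\delta_t\mid\mathcal F_t].$$

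Here $\mathcal F_t$ is the history just before $\omega(t)$ is revealed, including $Q(t)$. By (3), $G_t\ge0$. Telescoping gives

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EG_t=I-\theta\cdot\lambda+J(\theta).\tag{9}$$

This holds for all $\theta$, so $\lambda\in\Lambda$ and $I\ge\Phi(\lambda)$.

For the reverse inequality, turn each mode into a cycle. Run it for $M$ slots with its initially open packets deleted, and then finish the open packets at power $P_{\max}$. The rates and interference of this cycle tend to $x_m$ and $c_m$ as $M\to\infty$.

Mix these cycles according to the optimal $\alpha$ for $\lambda+\eta\mathbf 1$, and apply Steps 3 and 4 of MS. For large $M$, Lemma 5(a) gives finite delays. Letting $M\to\infty$ and then $\eta\downarrow0$ completes the proof. ∎

**Theorem 2.** *Consider (P1), or consider (P2) or (P3) under Assumption 1. Let $\lambda$ be interior to $\Lambda$. Exactly one of the following holds, with the stated order as $\varepsilon\downarrow0$.*

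*(i) Near $\lambda$, $\Phi(x)=\theta\cdot x$. Then $D(\varepsilon)=\Theta(1)$.*

*(ii) Near $\lambda$, $\Phi(x)=\theta\cdot x-\nu$ with $\nu>0$. Then $D(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*(iii) $\Phi$ is not differentiable at $\lambda$. Then $D(\varepsilon)=\Theta(1/\varepsilon)$.*

*Case (iii) is confined to finitely many hyperplanes. The MS policy attains all three orders.*

*Proof.* A convex piecewise linear function is affine near each interior point where it is differentiable. At such a point $\nu=J(\theta)$, and $J(\theta)\ge0$ because idling is allowed. So the cases are exhaustive, and the claim about hyperplanes follows from (7).

For the lower bounds, take a policy with finite delays and $I\le\Phi(\lambda)+\varepsilon$. Put

$$q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|_1\le\sum_i\overline W_i .$$

We have $q\ge\sum_i\lambda_i$, which is the lower bound in (i). For every subgradient $\theta$ of $\Phi$ at $\lambda$, the right side of (9) is at most $\varepsilon$.

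*Lower bound in (ii).* Set

$$M=\big\lceil(1+2q\|\theta\|_\infty+2\|v\|_\infty)/\nu\big\rceil .$$

Let $E_t$ be the event that $\|Q(t)\|_1\le2q$ and nothing arrives in slots $t+1,\dots,t+M$. On $E_t$, at most $2q$ packets leave in slots $t,\dots,t+M-1$. Hence $\sum_{u=t}^{t+M-1}\delta_u\ge1$ on $E_t$.

Arrivals after slot $u$ are independent of $(\mathcal F_u,\delta_u)$. Therefore $\mathbb E[\delta_u\mathbf 1_{E_t}]=\mathbb E[G_u\mathbf 1_{E_t}]\le\mathbb EG_u$ for $u\ge t$. With $p_0=\prod_i(1-\lambda_i)>0$, this gives

$$\sum_{u=t}^{t+M-1}\mathbb EG_u\ge p_0^M\Pr\{\|Q(t)\|_1\le2q\}.$$

Averaging over $t$ and using Markov's inequality yields $M\varepsilon\ge p_0^M/2$. So $M$, and with it $q$, is $\Omega(\log(1/\varepsilon))$.

*Lower bound in (iii).* Take distinct subgradients $\theta$ and $\theta'$, and mark the quantities of the second with primes. Put $w=\theta-\theta'$, so that $J(\theta)-J(\theta')=w\cdot\lambda$. The process $Z_t=w\cdot Q(t)-v(s_t)+v'(s_t)$ satisfies

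$$Z_{t+1}-Z_t=w\cdot(A(t+1)-\lambda)+\delta_t-\delta_t' .$$

This increment has three properties.

- Its absolute value is at most a constant $\Gamma$.
- Its mean given $\mathcal F_t$ has absolute value at most $G_t+G_t'$.
- Its second moment given $\mathcal F_t$ is at least $\xi=\sum_iw_i^2\lambda_i(1-\lambda_i)>0$, because the new arrivals are independent of the other terms.

Let $H=\Gamma+2(q\|w\|_\infty+\|v-v'\|_\infty)$. Define $f(z)=z^2/2$ for $|z|\le H$, and $f(z)=H|z|-H^2/2$ otherwise. This function is convex with $|f'|\le H$, so

$$\mathbb E[f(Z_{t+1})-f(Z_t)\mid\mathcal F_t]\ge\tfrac{\xi}{2}\mathbf 1\{|Z_t|\le H-\Gamma\}-H(G_t+G_t').$$

Take expectations and average over $t$. The left side vanishes in the limit, since $0\le\mathbb Ef(Z_T)\le H\,\mathbb E|Z_T|=o(T)$. By Markov's inequality, the indicator has limiting average at least $1/2$. Thus $2H\varepsilon\ge\xi/4$, and $q=\Omega(1/\varepsilon)$.

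*Upper bound in (iii).* Run MS with $\ell=0$ and with $\eta$ a small multiple of $\varepsilon$. Then $I\le\Phi(\lambda+\eta\mathbf 1)\le\Phi(\lambda)+\varepsilon$, and Lemma 5(a) gives delay $O(1/\varepsilon)$.

*Upper bound in (ii).* Fix $\eta$ so that every point $\lambda+\eta z$ lies in the affine piece. Every cycle then satisfies

$$\mathbb E[C_k-\theta\cdot B^k+\nu\tau_k\mid\text{past}]=0 .$$

Let $\kappa\le T$ be the number of cycles that begin before slot $T$, and let $T'$ be their total length. Sum this identity over these cycles, and substitute $B^k=A^k+U^k+Q^k-Q^{k+1}$. We obtain

$$\mathbb E\sum_{k<\kappa}C_k=\Phi(\lambda)\,\mathbb ET'+\theta\cdot\mathbb E\sum_{k<\kappa}U^k-\theta\cdot\mathbb EQ^\kappa.\tag{10}$$

The variables $\tau_k$ and $Q^k$ have bounded second moments, so $\mathbb ET'=T+O(\sqrt T)$ and $\mathbb EQ^\kappa=O(\sqrt T)$. Lemma 5(b) now gives $I\le\Phi(\lambda)+O(e^{-a\ell})$ with delay $O(\ell+1)$. Take $\ell=a^{-1}\log(1/\varepsilon)+O(1)$.

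*Upper bound in (i).* Take $\ell=0$ and fix $\eta$ as in (ii). The delay is finite, and (10) holds.

The dummies alone form a causally controlled trajectory of the saturated system, which is at $o$ between cycles. Apply (3) to this trajectory, with $J(\theta)=0$. It shows that the expected simulated interference of the dummies is at least $\theta\cdot\mathbb E\sum_{k<\kappa}U^k$. Dummies are not transmitted, so this saving cancels the middle term of (10). Hence $I\le\Phi(\lambda)$. ∎

Theorem 2 says that the order $\varepsilon^{-1/2}$ occurs at no interior rate vector in these classes. Its lower bounds assume neither stationarity nor monotonicity of the policy.

### D. Frame-Based and Unrestricted Policies

**Corollary 1.** *In cases (ii) and (iii) of Theorem 2, there is an $\varepsilon_0>0$ such that every frame-based policy has $I\ge I_{\min}(\lambda)+\varepsilon_0$.*

*Proof.* At a constant power, the law of an SU's service time depends only on which sequences of at most $n$ positive gains carry $L$ bits. Each sequence does so on a closed half-line of powers. So there are finitely many such laws, and each has a least power that produces it.

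Let $\bar s_i(P_i)$ be the mean service time. By Wald's identity, a constant power vector of load below one causes interference

$$F(\mathbf P)=\sum_i\lambda_i\,\bar s_i(P_i)\,P_i\,\mathbb Eg_i .$$

If there is no such vector, the claim is vacuous. Otherwise, the previous paragraph shows that $F$ has a minimizer $\mathbf P^\circ$ among these vectors.

By the renewal-reward theorem, a frame using $\mathbf P$ has expected interference $F(\mathbf P)$ times its expected length. Frame lengths have finitely many possible laws, each with finite variance. Summing over frames shows that every frame-based policy has $I\ge F(\mathbf P^\circ)$.

Nonpreemptive service at $\mathbf P^\circ$ has finite delays, causes interference at most $F(\mathbf P^\circ)$, and lies in each class. Since $D(\varepsilon)$ is unbounded, we must have $F(\mathbf P^\circ)>I_{\min}(\lambda)$. ∎

The next statement is what we can prove for unrestricted policies and arbitrary $N$.

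**Corollary 2.** *(a) Without fading, Theorems 1 and 2 hold for all causal policies and every $N$, with the function $\Phi$ of (P1).*

*(b) Suppose Assumption 1 holds. Let $\Phi_b$ and $\Lambda_b$ refer to (P3), and let $\lambda$ be interior to $\Lambda_{b_0}$. There are $C,a>0$ such that every causal policy with finite delays has $I\ge\Phi_b(\lambda)-Ce^{-ab}$ for all $b\ge b_0$.*

*Proof.* (a) Apply Lemma 4 to each SU alone, obtaining $v_i$ and $J_i(\theta_i)$. When $|\Omega|=1$, the function $\sum_iv_i$ satisfies (3) for unrestricted policies, with $J=\max_iJ_i(\theta_i)$. A nested mode attains this value, so it is the $J(\theta)$ of (P1). The lower bounds used only (3), and the upper bounds are attained within (P1).

(b) Take a subgradient $\theta$ of $\Phi_b$ at $\lambda$. We may take $\theta\ge0$, since $J_b(\theta)=J_b(\theta^+)$. It is bounded uniformly in $b\ge b_0$, because the functions $\Phi_b$ are uniformly bounded on a fixed ball around $\lambda$.

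In the unrestricted saturated system, choose the discount-optimal policy according to Lemma 1(b). From any state, some sequence of at most $Nn$ clear slots leads to $o$. So the return time to $o$ has an exponential tail, uniformly in $\beta$ and $\theta$. Consequently $(1-\beta)V_\beta(o)$ is within $O(1-\beta)$ of this policy's average reward.

Modify each cycle of this policy so that, after $b$ slots, it only finishes the open packets. The result lies in (P3), and its average reward differs by $O(e^{-ab})$. Lemma 1(a) therefore gives (3) for unrestricted policies, with $J\le J_b(\theta)+O(e^{-ab})$. Now apply (9). ∎

## IV. A Worked Example

Take one SU with $\gamma=g=1$, $L=\log64$ and $P\in[1,63]$. By convexity, the cheapest way to send a packet in $j\le6$ slots is to use the constant power $64^{1/j}-1$. So $\Phi$ is the linear interpolation of $64^x-1$ at the points

$$x=0,\ \tfrac16,\ \tfrac15,\ \tfrac14,\ \tfrac13,\ \tfrac12,\ 1 .$$

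Theorem 2 gives the following orders over all causal policies.

| Arrival rate | $D(\varepsilon)$ |
|---|---|
| $0<\lambda<1/6$ | $\Theta(1)$ |
| $\lambda\in\{1/6,1/5,1/4,1/3,1/2\}$ | $\Theta(1/\varepsilon)$ |
| every other $\lambda\in(1/6,1)$ | $\Theta(\log(1/\varepsilon))$ |

At $\lambda=2/5$, the MS policy mixes three-slot packets at power $3$ with two-slot packets at power $7$. The minimum interference is $\Phi(\lambda)=24\lambda-5=4.6$.

A frame-based policy cannot use three-slot packets, since their load is $6/5$. Its interference is therefore at least $14\lambda=5.6$. For every limit in $(4.6,5.6)$, no frame-based policy is feasible, while MS is feasible. As the limit falls to $4.6$, the delay of MS grows logarithmically, and no policy has a smaller order.

This does not conflict with [4]. If packets could share slots, the minimum would be $64^{2/5}-1\approx4.28$, and the square-root law would describe the approach to that lower value. In examples of this kind the linear pieces get shorter as packets get longer. Our results hold for each fixed $L$, and we claim no uniformity in $L$.

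## V. Conclusion

In the packet model of [1], with finite-state fading and a positive minimum power, the minimum interference is determined by finitely many modes. This holds for two SUs without restriction, and for any number of SUs with nested interruptions or bounded overtaking. In the nested class, and under Assumption 1 in the other two, the optimal delay is bounded or logarithmic at almost every interior rate vector, and of order $1/\varepsilon$ at the rest. Whenever it is unbounded, frame-based policies leave a constant interference gap.

Two questions remain open. The first is whether Assumption 1 can be dropped from Theorem 2; there we use it only to switch between modes at no cost. The second is whether Theorem 1 holds for three unrestricted fading SUs. In that case two packets can remain open at a leaf of a script, and the splitting in Lemma 2 no longer follows.
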